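# Finite-Width Corrections to All Orders: Asymptotic Expansions for Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite-width limit of a neural network is commonly treated as the first term of a series in $1/n$, where $n$ is the width. For trained deep networks, this series has been derived by formal arguments. We prove that it is an asymptotic expansion, to every order. For a smooth network trained for a fixed number of steps in the feature-learning regime, every cumulant of order $r$ of the outputs, losses and kernels is $n^{1-r}$ times an asymptotic series in $1/n$. The same holds for every smooth tensor program. The weights need not be Gaussian, and no covariance matrix is assumed invertible.

In the kernel regime, for least-squares regression, we prove that the law of the predictions has such an expansion uniformly in time, including at convergence.

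The proof rests on an exact identity: multiplying the width by an integer changes an expected observable by $1/n$ times an average of observables of the same kind. One consequence is that an optimal learning rate can be extrapolated from $K$ small widths to any larger width with excess loss $O(n^{-2K})$.

## 1 Introduction

The training of very wide networks is described by two limits. In the kernel regime, the network function evolves along a fixed tangent kernel [15]. In the maximal update parametrization, the features move, and the limit is computed by the master theorem for tensor programs [8, 23, 24]. Neither limit says how a network of finite width $n$ departs from it.

The standard approach is perturbation theory in $1/n$. Dyer and Gur-Ari [7] and Roberts, Yaida and Hanin [19] compute corrections to training in the kernel regime. Bordelon and Pehlevan [3] do so in the feature-learning regime. These derivations rely on conjectured power counting, on exchanges of limits, or on formal saddle points. They leave a basic question open: **do the statistics of a trained deep network have an asymptotic expansion in the inverse width?**

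At initialization the answer is yes. Each layer is then conditionally Gaussian given the previous one, and Hanin [11] uses this to obtain all orders, following Yaida [22]. Training destroys this structure, because every matrix is reused, together with its transpose, on vectors that depend on it.

Some results survive this difficulty. Diagrammatic methods are rigorous for polynomial activations [1, 5]. In the kernel regime, Huang and Yau [13] approximate gradient flow to any order by a finite hierarchy. Its coefficients are random and depend on $n$, and their law is not expanded. For general programs, one knows convergence in every $L^p$ [8] and bounds on the distance to the limit [25, 27]. To our knowledge, even the existence of the first correction has not been proved for deep feature-learning networks with a general smooth activation.

### 1.1 Contribution

We answer the question for smooth networks.

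- For every smooth tensor program, all cumulants have complete expansions in $1/n$ (Theorem 1), and the fluctuations have complete Edgeworth-type expansions (Theorem 2). The matrix entries may follow any symmetric law with finite moments.
- This covers any fixed number of training steps in the feature-learning regime (Theorem 3). It gives extrapolation of losses and optimal hyperparameters across widths, to any order (Corollary 1).
- For least-squares regression in the kernel regime, the expansion is uniform over all times, and so applies to the fully trained network (Theorem 4).
- Examples show that the series can diverge, and that smoothness and symmetry cannot simply be dropped.

Several of our tools are classical. We compare a large system with independent smaller ones by an interpolation like that of Guerra and Toninelli [10]. Iterated interpolation was used by Parraud [18] to expand traces of smooth functions of GUE matrices. The cumulant formula is due to Nourdin and Peccati [17]. Interpolation between weight laws was applied to programs by Golikov and Yang [8]. What is new is that the error terms of these interpolations are again observables of programs, with a gain of $1/n$. This closes the induction.

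## 2 Neural networks and programs

A function is *tame* if it is $C^\infty$ and it and each of its derivatives are bounded by polynomials. A family is *uniformly tame* if these polynomials can be chosen independently of the member. Examples are tanh, GELU, softplus and the cross-entropy loss.

For $x,y\in\mathbb R^n$ we write $\langle x\rangle=\frac1n\sum_i x(i)$ and $\langle x,y\rangle=\frac1n x^Ty$.

A *program* [8, 23] of width $n$ starts from three kinds of data:

- deterministic scalars $u\in\mathbb R^p$, called *parameters*;
- standard Gaussian vectors in $\mathbb R^n$;
- $n\times n$ matrices with entries $W_{ij}=\omega_{ij}/\sqrt n$.

All random entries are independent. Within each matrix, the $\omega_{ij}$ have a common symmetric law with variance one and finite moments of all orders. The program then executes finitely many instructions:
$$
z=Wx\ \text{ or }\ z=W^Tx,\qquad z(i)=\phi\big(x_1(i),\dots,x_k(i);s_1,\dots,s_l\big),\qquad s=\langle x\rangle .
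$$
Here $\phi$ is tame, and the arguments are earlier vectors and scalars. The instructions and the laws do not depend on $n$.

From now on, a *scalar* or a *vector* is a variable of some program, and we extend programs freely. Tame functions of scalars are scalars. A linear combination of the matrices and of finitely many terms $xy^T/n$ can be used in place of a matrix, since $(xy^T/n)w=\langle y,w\rangle x$.

Our main example is the fully connected network with a tame activation $\sigma$ and input $x\in\mathbb R^d$:
$$
z^1=\tfrac1{\sqrt d}Ux+b^1,\qquad z^{\ell+1}=W^\ell\sigma(z^\ell)+b^{\ell+1},\qquad F_\theta(x)=\langle v,\sigma(z^L)\rangle .
$$
Its weights are $\theta=(U,b,\sqrt n\,W,v)$. At initialization, $U,b,v$ are standard Gaussian and the $W^\ell$ are as above. The depth and the data are fixed.

**Remark 1.** Programs also express convolutional, recurrent and residual networks, attention with $1/n$ scaling, and layer normalization with a positive regularizer. Uniformly distributed input and output weights are tame functions of Gaussians, so they are allowed too.

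A sequence $a(n,u)$ is *expandable* if there are locally bounded functions $c_k$ such that, for every $K$,
$$
a(n,u)=\sum_{k=0}^{K}\frac{c_k(u)}{n^k}+O(n^{-K-1}),
$$
uniformly for $u$ in compact sets.

## 3 Tangent kernels and changes of width

In this section the matrices are Gaussian. Let $\theta$ collect all the standard Gaussian variables of a program, and let $\theta'$ be an independent copy. For scalars $s,s'$ and $\rho\in[0,1]$, set
$$
\Theta_\rho(s,s')=n\,\nabla s(\theta)\cdot(\nabla s')\big(\rho\theta+\sqrt{1-\rho^2}\,\theta'\big).
$$
For $\rho=1$ and two outputs of an untrained network, this is the neural tangent kernel of [15]. We need it for arbitrary scalars, such as the loss after training, differentiated with respect to the initialization.

**Proposition 1.** *The kernel $\Theta_\rho(s,s')$ is a scalar, with $\rho$ and $\sqrt{1-\rho^2}$ as additional parameters. For tame $\phi$,*
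$$
\operatorname{Cov}\big(\phi(s_1,\dots,s_r),s'\big)=\frac1n\sum_{a=1}^r\int_0^1\mathbb E\big[\partial_a\phi(s_1,\dots,s_r)\,\Theta_\rho(s_a,s')\big]\,d\rho. \tag{1}
$$

Thus a covariance is $1/n$ times an average of expected scalars. The next identity says the same of the effect of changing the width.

**Proposition 2.** *Let $a(n,u)=\mathbb E s$ for a scalar $s$, and let $k\ge2$ be an integer. There are a scalar $\tilde s$ of a program with Gaussian matrices and a continuous map $w$ on $[0,1]^2$, both independent of $n$, such that*
$$
a(kn,u)-a(n,u)=\frac{b(n,u)}n,\qquad b(n,u)=\int_0^1\!\!\int_0^1\mathbb E\,\tilde s\big(u,w(t,\rho)\big)\,dt\,d\rho, \tag{2}
$$
*where $\tilde s$ is evaluated at width $n$.*

Summing (2) over the widths $n,2n,4n,\dots$ turns an expansion of $b$ into an expansion of $a$ with one more term. This holds for all programs at once, so it can be repeated indefinitely.

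## 4 Expansion in the width

We return to general symmetric laws. All proofs are in the appendix.

### 4.1 Cumulants

We write $\kappa(s_1,\dots,s_r)$ for the joint cumulant. It is the mean for $r=1$ and the covariance for $r=2$.

**Theorem 1.** *For all scalars $s_1,\dots,s_r$ of a program, the sequence $n^{r-1}\kappa(s_1,\dots,s_r)$ is expandable. Its coefficients are smooth in $u$, and the expansion may be differentiated term by term. The leading coefficient does not depend on the laws of the matrix entries.*

We write $s^\infty=\lim_n\mathbb E s$. This is the value computed by the master theorem [8].

**Remark 2.** The proof is constructive. For Gaussian matrices, with $b$ given by (2) for $k=2$, the coefficients satisfy
$$
c_{j+1}(a)=-\frac{c_j(b)}{1-2^{-j-1}} .
$$
Each correction is therefore a finite-dimensional integral of infinite-width limits of explicit longer programs.

### 4.2 Fluctuations

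For $s=(s_1,\dots,s_r)$, let $\xi=\sqrt n\,(s-s^\infty)$. By Theorem 1, all moments of $\xi$ are bounded. Moments alone do not give expansions for general test functions, so a separate result is needed.

**Theorem 2.** *Let $\Psi:\mathbb R^r\to\mathbb R$ be tame. If $\Psi$ is even, then $\mathbb E\Psi(\xi)$ is expandable. If $\Psi$ is odd, then $\sqrt n\,\mathbb E\Psi(\xi)$ is expandable. The bounds on the coefficients and remainders are uniform over uniformly tame families.*

The limiting covariance of $\xi$ may be singular.

## 5 Training

### 5.1 Feature learning

In the maximal update parametrization [24], the output is $F_\theta$ and training reads
$$
\theta_{t+1}=\theta_t-n\,\eta_t\nabla_\theta\, C_t\big(F_{\theta_t}(x_1),\dots,F_{\theta_t}(x_N)\big).
$$
The tame costs $C_t$ may depend on $t$, which allows any fixed sequence of mini-batches. The learning rates are among the parameters $u$.

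An *observable* is a tame function of finitely many outputs, feature kernels $\langle\sigma(z^\ell(x)),\sigma(z^\ell(x'))\rangle$ and tangent kernels, taken at fixed inputs and times.

**Theorem 3.** *For any observables $s_1,\dots,s_r$ of the trained network, the conclusions of Theorems 1 and 2 hold.*

In particular, averaging over initializations leaves a bias $c_1/n+O(n^{-2})$, whereas a single run fluctuates on the scale $n^{-1/2}$.

The higher orders can be used without computing any coefficient. Fix $K\ge1$ and a target width $m\in[n,\infty]$, and put
$$
\lambda_j=\prod_{i\le K,\ i\ne j}\frac{n/m-1/i}{1/j-1/i},\qquad j=1,\dots,K.
$$

**Corollary 1.** *Let $a(n,u)$ be the expectation of an observable, such as the test loss. Uniformly in $m\ge n$,*
$$
a(m,u)=\sum_{j=1}^K\lambda_j\,a(jn,u)+O(n^{-K}).
$$
*Suppose that $a(\infty,\cdot)$ has a unique minimizer on a compact set $\mathcal U$, that it is interior, and that the Hessian there is positive definite. Then for large $n$ the minimizer $u_n$ of $a(n,\cdot)$ on $\mathcal U$ is unique and expandable, and*
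$$
a\Big(m,\sum_{j=1}^K\lambda_ju_{jn}\Big)-\min_{\mathcal U}a(m,\cdot)=O(n^{-2K}).
$$

The case $K=1$ is the transfer rule of Yang et al. [26], which reuses the hyperparameters tuned at a small width. Its excess loss is $O(n^{-2})$.

### 5.2 Least-squares regression in the kernel regime

The output is now $f_\theta=\sqrt n\,F_\theta$, and
$$
\theta_{t+1}=\theta_t-\eta\,\nabla_\theta\,\frac12\sum_{a=1}^N\big(f_{\theta_t}(x_a)-y_a\big)^2 .
$$
Let $f_t\in\mathbb R^M$ list the predictions at $x_1,\dots,x_M$, where the inputs after the first $N$ are test points. Let $\Theta^\infty$ be the limit of the $N\times N$ matrix $\big(\nabla f_{\theta_0}(x_a)\cdot\nabla f_{\theta_0}(x_b)\big)$. We set $f_\infty=\lim_t f_t$ when this limit exists, and $f_\infty=0$ otherwise.

**Theorem 4.** *Assume that $\Theta^\infty$ is positive definite and that $0<\eta<2/\lambda_{\max}(\Theta^\infty)$. Then training converges with probability $1-O(n^{-A})$ for every $A$. For every bounded smooth $\psi$ whose derivatives are all bounded, there are coefficients $c_k(t)$, bounded in $t$, such that for every $K$,*
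$$
\sup_{t\in\mathbb N\cup\{\infty\}}\Big|\mathbb E\psi(f_t)-\sum_{k=0}^K\frac{c_k(t)}{n^k}\Big|=O(n^{-K-1}).
$$

**Remark 3.** The limiting kernel is positive definite when the inputs are distinct points of the unit sphere and $\sigma$ is Lipschitz and not a polynomial [15, Proposition 2].

## 6 Examples

**The first correction is present.** Take $F=\langle v,w\rangle$ with Gaussian $v,w$, and one feature-learning step on $\frac12(F-y)^2$. With $R=F-y$, the new output is
$$
(1+\eta^2R^2)F-\eta R\big(\langle v,v\rangle+\langle w,w\rangle\big).
$$
Its mean is exactly $2\eta y-2\eta^2y/n$.

**The series can diverge.** For a Gaussian vector $g$, the mean of the scalar $1/(1+\langle g\rangle^2)$ has the expansion $\sum_k(-1)^k(2k-1)!!\,n^{-k}$. This diverges for every $n$.

**Smoothness matters.** The expectation $\mathbb E|\langle g\rangle|=\sqrt{2/(\pi n)}$ is not expandable.

**Symmetry matters.** If $z=W\mathbf 1$ and the entries are centered but skewed, then $\mathbb E\langle z^3\rangle=n^{-1/2}\,\mathbb E\omega^3$.

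## 7 Conclusion

Perturbation theory in the inverse width is valid to all orders for smooth trained networks. It holds for any fixed number of steps with feature learning, and uniformly in time for least-squares regression in the kernel regime.

Our constants depend on the depth, the data and, in Theorem 3, the number of steps. We make no claim when these grow with the width, or for activations such as ReLU.

## A Appendix

We first bound the variables of a program and show that programs are closed under differentiation. We then prove Theorem 1, first for Gaussian matrices and then in general. The remaining theorems follow.

Throughout, $\varepsilon=n^{-1/2}$, and estimates are uniform for parameters in compact sets. At fixed $n$, every variable is a tame function of the initial data. This justifies all differentiations under expectations and integrations by parts.

### A.1 Moment bounds

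Write $X\prec1$ if $\|X\|_{L^p}=O(n^\delta)$ for all $p<\infty$ and $\delta>0$. This property is preserved by sums and products. It is also preserved by maxima over polynomially many variables that satisfy it uniformly.

In this subsection, the entries $\omega_{ij}$ need only be independent and centered, with $\mathbb E|\omega_{ij}|^p\le\mu_p$. All bounds are uniform over such laws. We have $\|W\|_{op}\prec1$. Indeed, symmetrization and the inequality for matrix Rademacher series [21] bound its $L^p$ norm by $C_p\sqrt{\log 2n}$ times that of the largest Euclidean norm of a row or column.

Let $\partial_{ij}$ denote differentiation with respect to an entry $W_{ij}$ of one of the matrices.

**Lemma 1.** *For every vector $y$ and scalar $s$, we have $|y|_\infty\prec1$ and $|s|\prec1$. For $k\ge1$, we have $|\partial_{ij}^ky|_2\prec1$ and $\sqrt n\,|\partial_{ij}^ks|\prec1$.*

*Proof.* We prove the first assertion by induction on the instructions. Only a matrix product needs an argument, and by transposition we may take it to be $z=Wx$.

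Fix $i$. Replace the $i$-th row $w$ of $W$ by an independent copy $w'$, and mark the resulting variables with primes. The earlier variables satisfy the induction hypothesis in both runs. We claim that they also satisfy
$$
|y-y'|_2\prec1,\qquad \sqrt n\,|s-s'|\prec1 .
$$
This follows from a second induction on the instructions.

- For a coordinatewise function, use the mean value theorem and the sup-norm bounds in both runs.
- For an average, use Cauchy–Schwarz.
- For a product by another matrix, use its operator norm.
- For $y=W\tilde x$, the coordinates other than $i$ contribute at most $\|W\|_{op}|\tilde x-\tilde x'|_2$. Coordinate $i$ contributes at most $|y|_\infty+|y'|_\infty$.
- For $y=W^T\tilde x$, we have $y-y'=W^T(\tilde x-\tilde x')+\tilde x'(i)(w-w')$.

Now write $z(i)=w^Tx'+w^T(x-x')$. The second term is $\prec1$ by the claim. In the first, $w$ is independent of $x'$. The Marcinkiewicz–Zygmund inequality [6] gives $\|w^Tx'\|_{L^p}\le C_p\big\||x'|_\infty\big\|_{L^p}$. Taking the maximum over $i$ proves the first assertion.

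The second assertion is another induction. For a product,
$$
\partial_{ij}^k(Wx)=W\partial^k_{ij}x+k\,e_i\,\partial_{ij}^{k-1}x(j),
$$
and similarly for $W^T$. For a coordinatewise function, each term of the chain rule contains at least one differentiated argument. Bound that factor in $\ell^2$, treating a scalar as a constant vector, and bound the others in $\ell^\infty$. Averages are again handled by Cauchy–Schwarz. ∎

### A.2 Differentiating programs

Add a perturbation $h_z\in\mathbb R^n$ to each vector $z$ when it is created, and likewise a real perturbation to each scalar. For a scalar $s$ and $m\ge1$, call
$$
T(i_1,\dots,i_m)=n\,\frac{\partial^m s}{\partial h_{z_1}(i_1)\cdots\partial h_{z_m}(i_m)}\bigg|_{h=0}
$$
a *response tensor*.

The entries of a vector $y$ and their derivatives in the $h_z$ are of this form. To see this, append the vector $w=0$ and note that $y(i)=n\,\partial\langle y,w\rangle/\partial h_w(i)$.

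**Lemma 2.**

1. *The derivative of a vector or scalar with respect to a parameter is a vector or scalar.*
2. *Given a scalar $S$, the adjoints $\hat z=n\nabla_{h_z}S$ are vectors, and the adjoints $\hat s=\partial S/\partial h_s$ are scalars.*
3. *Contracting all but one of the slots of a response tensor with vectors gives a vector.*

*Proof.* For (1), differentiate each instruction.

For (2), start from $\hat S=1$ and run through the instructions backwards. The instruction $z=Wx$ adds $W^T\hat z$ to $\hat x$. The instruction $s=\langle x\rangle$ adds $\hat s\mathbf 1$ to $\hat x$. The instruction $z=\phi(x_1,\dots;s_1,\dots)$ adds $\partial_{x_a}\phi\odot\hat z$ to $\hat x_a$ and $\langle\partial_{s_a}\phi,\hat z\rangle$ to $\hat s_a$. All of these are program operations.

For (3), suppose the first slot is free and the others are contracted with $y_2,\dots,y_m$. After computing these vectors, append a copy of the program in which $\tau_ay_a$ is added to $z_a$, for new parameters $\tau_a$. Compute the adjoint of $z_1$ in this copy, and apply $\partial_{\tau_2}\cdots\partial_{\tau_m}$ at $\tau=0$. ∎

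By (1) and the Sobolev inequality, the bounds $|y|_\infty\prec1$ and $|s|\prec1$ remain true after taking a supremum over a compact set of parameters.

The chain rule gives, for every value of $h$,
$$
\partial_{ij}s=\sum_{z=Wx}x(j)\frac{\partial s}{\partial h_z(i)}+\sum_{z=W^Tx}x(i)\frac{\partial s}{\partial h_z(j)}, \tag{3}
$$
where the sums run over the instructions that use $W$.

*Proof of Proposition 1.* For an initial vector $g$, we have $\nabla_gs=\hat g/n$. By (3), the gradient with respect to $\sqrt n\,W$ is a finite sum of terms $n^{-3/2}xy^T$, where $x$ and $y$ are vectors. The same holds for $s'$ run on $\rho\theta+\sqrt{1-\rho^2}\,\theta'$, which is again a program.

Hence $\Theta_\rho(s,s')$ is a finite sum of terms $\langle\hat g,\hat g'\rangle$ and $\langle x,x'\rangle\langle y,y'\rangle$, and so is a scalar. Formula (1) is the Gaussian covariance identity [12],
$$
\operatorname{Cov}(G,H)=\int_0^1\mathbb E\Big[\nabla G(\theta)\cdot(\nabla H)\big(\rho\theta+\sqrt{1-\rho^2}\,\theta'\big)\Big]d\rho ,
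$$
applied to $G=\phi(s_1,\dots,s_r)$ and $H=s'$. ∎

### A.3 Gaussian matrices

*Proof of Proposition 2.*

**1. Interpolation.** Divide $kn$ coordinates into $k$ blocks of size $n$, indexed by $p,q$. Put
$$
\pi_{pq}(t)=(1-t)\delta_{pq}+t/k .
$$
The rows and columns of $\dot\pi$ sum to zero. Run the program on $\mathbb R^{kn}$ with two modifications.

- The entries in block $(p,q)$ of each matrix have variance $\pi_{pq}/n$.
- Each block $p$ keeps its own copy of each scalar. An average $s=\langle x\rangle$ becomes $s^p=\sum_q\pi_{pq}\langle x^q\rangle$.

Let $S$ be the mean of the $k$ copies of the scalar of interest. At $t=0$ we have $k$ independent runs of width $n$, so $\mathbb ES=a(n)$. At $t=1$ we have one run of width $kn$, so $\mathbb ES=a(kn)$.

For every $t$, this system is a program of width $n$. It has $k^2$ matrices for each original matrix, and additional parameters $\sqrt{\pi_{pq}}$. Its law is invariant under permutations of the blocks.

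Gaussian integration by parts gives, for $0<t<1$,
$$
\frac d{dt}\mathbb ES=\sum_{s=\langle x\rangle}\sum_{p,q}\dot\pi_{pq}\,\mathbb E\big[\hat s^p\langle x^q\rangle\big]+\sum_W\sum_{p,q}\frac{\dot\pi_{pq}}{2n^2}\sum_{i\in p,\ j\in q}\mathbb E\big[n\,\partial_{ij}^2S\big]. \tag{4}
$$
Here $\partial_{ij}$ refers to an entry of the $kn\times kn$ matrix $W$.

**2. Second derivatives.** List the instructions using $W$ as $z_\alpha=W_\alpha x_\alpha$, where $W_\alpha\in\{W,W^T\}$. Let $E=e_ie_j^T$, and let $E_\alpha$ be $E$ or $E^T$ accordingly.

Replacing $W$ by $W+\tau E$ has the same effect as the perturbations defined recursively by $h_\alpha=\tau E_\alpha x_\alpha(h)$. With $J_{\alpha\beta}=\partial x_\alpha/\partial h_\beta$, these are
$$
h_\alpha=\tau E_\alpha x_\alpha+\tau^2\sum_\beta E_\alpha J_{\alpha\beta}E_\beta x_\beta+O(\tau^3).
$$
Setting $H_{\alpha\beta}=n\,\partial^2S/\partial h_\alpha\partial h_\beta$, we obtain
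$$
n\,\partial_{ij}^2S=\sum_{\alpha,\beta}\Big(x_\alpha^TE_\alpha^TH_{\alpha\beta}E_\beta x_\beta+2\,\hat z_\alpha^TE_\alpha J_{\alpha\beta}E_\beta x_\beta\Big).
$$
Every term has one of the four forms below. The blocks of $x$ and $y$ are vectors, and the blocks of $M$ are response tensors.

| Term | $n^{-2}\sum_{i\in p,\,j\in q}$ of the term |
|---|---|
| $y^TE^TMEx=y(j)M_{ii}x(j)$ | $\frac1n\operatorname{tr}(M^{pp})\,\langle y^q,x^q\rangle$ |
| $y^TEME^Tx=y(i)M_{jj}x(i)$ | $\frac1n\operatorname{tr}(M^{qq})\,\langle y^p,x^p\rangle$ |
| $y^TEMEx=y(i)M_{ji}x(j)$ | $\frac1n\langle x^q,M^{qp}y^p\rangle$ |
| $y^TE^TME^Tx=y(j)M_{ij}x(i)$ | $\frac1n\langle x^p,M^{pq}y^q\rangle$ |

By Lemma 2, the last two rows are $1/n$ times scalars. In the first two rows, we may replace $\frac1n\operatorname{tr}(M^{pp})$ under the expectation by the scalar $\langle\zeta,M^{pp}\zeta\rangle$, where $\zeta$ is a new Gaussian vector [14].

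**3. Cancellation.** Up to exchanging $p$ and $q$, each remaining contribution to (4) has the form $\sum_{p,q}\dot\pi_{pq}\mathbb E[A^pB^q]$. Here $A^p$ is a scalar, and $B^q$ is $\langle x^q\rangle$ or $\langle y^q,x^q\rangle$.

By the block symmetry, $\mathbb EB^q$ does not depend on $q$. Since $\sum_q\dot\pi_{pq}=0$,
$$
\sum_{p,q}\dot\pi_{pq}\,\mathbb E[A^pB^q]=\sum_{p,q}\dot\pi_{pq}\operatorname{Cov}(A^p,B^q)=\frac1n\sum_{p,q}\dot\pi_{pq}\int_0^1\mathbb E\,\Theta_\rho(A^p,B^q)\,d\rho .
$$
Every term of (4) is therefore $1/n$ times an average of expected scalars. Integrating over $t$ gives (2). ∎

*Proof of Theorem 1 for Gaussian matrices.*

**1. Expectations.** For $\gamma\in\{-\frac12,\frac12,\frac32,\dots\}$, consider the following statement: for every scalar of every program with Gaussian matrices,
$$
\mathbb Es=\sum_{0\le j<\gamma}c_j(u)\,n^{-j}+O(n^{-\gamma}),
$$
with continuous $c_j$. It holds for $\gamma=-\frac12$ by Lemma 1.

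Assume it for $\gamma$. Then $b$ in (2) has such an expansion, and in particular $b(n)/n=O(n^{-1/2})$. Taking $k=2$ shows that $a_\infty(n)=\lim_l a(2^ln)$ exists, locally uniformly in $u$. For general $k$, (2) gives $a(2^lk)-a(2^l)\to0$. Hence $a_\infty(k)=a_\infty(1)$ for all $k$.

Summing (2) with $k=2$ now yields
$$
a(n)=a_\infty-\sum_{l\ge0}\frac{b(2^ln)}{2^ln}
=a_\infty-\sum_{0\le j<\gamma}\frac{c_j(b)}{1-2^{-j-1}}\,n^{-j-1}+O(n^{-\gamma-1}).
$$
This is the statement for $\gamma+1$. All expected scalars are therefore expandable.

**2. Cumulants.** By polarization we may take $s_1=\dots=s_r=s$. Following [17], set $\Gamma_0=s$ and $\Gamma_j=\Theta_{\rho_j}(s,\Gamma_{j-1})$. Define
$$
\varphi(\lambda)=\mathbb Ee^{i\lambda s},\qquad M_j(\lambda)=\int_{[0,1]^j}\mathbb E\big[e^{i\lambda s}\Gamma_j\big]\,d\rho .
$$
By (1), $M_j=\varphi M_j(0)+(i\lambda/n)M_{j+1}$. Since $\varphi'=iM_0$, at fixed $n$ we get
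$$
(\log\varphi)'(\lambda)=i\sum_{j<r}(i\lambda/n)^jM_j(0)+O(\lambda^r).
$$
Hence $n^{r-1}\kappa(s,\dots,s)=(r-1)!\,M_{r-1}(0)$. This is expandable by Step 1. ∎

### A.4 General matrices

The first lemma keeps higher derivatives within the class of programs.

**Lemma 3.** *For scalars $s_1,\dots,s_m$ and integers $k_1,\dots,k_m\ge1$, there are scalars $A,B$ such that*
$$
\sum_{i,j}\prod_{l=1}^m\partial_{ij}^{k_l}s_l=n^{2-m}\,\mathbb E_\zeta\Big[A+\frac Bn\Big].
$$
*Here $\mathbb E_\zeta$ averages over finitely many new Gaussian vectors.*

*Proof.* Differentiate (3) in $h$. This shows that $\partial_{ij}T(i_1,\dots,i_r)$ is a sum of products of two response tensors, with indices among $i_1,\dots,i_r,i,j$. By induction, $n\,\partial^k_{ij}s$ is a fixed polynomial in entries of response tensors, each slot being labeled $i$ or $j$.

It suffices to show that the sum over $i,j$ of such a monomial is $n^2\mathbb E_\zeta A$ or $n\,\mathbb E_\zeta B$.

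In each factor having a slot labeled $i$, keep one such slot free. Contract each other $i$-slot with a new Gaussian vector $\zeta$, and multiply by $\zeta(i)$. This does not change the value under $\mathbb E_\zeta$, because $\mathbb E[\zeta(i)\zeta(i')]=\delta_{ii'}$.

Treat the factors having only $j$-slots in the same way. By Lemma 2, their product becomes $w(j)$ for a vector $w$.

Let $\nu$ be the number of $j$-slots in the factors of the first kind. If $\nu=0$, the monomial has become $w'(i)w(j)$ for a vector $w'$. Its sum is $n^2\langle w'\rangle\langle w\rangle$.

If $\nu\ge1$, take new Gaussian vectors and contract these $\nu$ slots with
$$
\zeta_1,\quad\dots,\quad\zeta_{\nu-1},\quad w\odot\zeta_1\odot\dots\odot\zeta_{\nu-1}.
$$
Under $\mathbb E_\zeta$, this forces the $\nu$ indices to coincide and sums over their common value with weight $w(j)$. By Lemma 2, what remains is $w''(i)$ for a vector $w''$. Its sum is $n\langle w''\rangle$. ∎

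Now replace each matrix $W$ by $W(t)=\sqrt t\,W+\sqrt{1-t}\,G$, where $G$ is an independent Gaussian matrix. This is again a program, with parameters $\sqrt t$ and $\sqrt{1-t}$. Below, $\partial_{ij}$ acts on the entries of $W(t)$, and $\kappa_k^W$ is the $k$-th cumulant of the law of $\omega_{ij}$.

**Lemma 4.** *Let $P$ be, for each $n$, a tame function of the initial vectors and the matrices $W(t)$. Suppose that $\partial_{ij}^kP\prec1$ for all $k\ge1$, uniformly in $t$, and uniformly when $\omega_{ij}$ is multiplied by $\tau\in[0,1]$. Then for every $K\ge4$,*
$$
\frac d{dt}\mathbb EP=\sum_W\ \sum_{\substack{4\le k\le K\\ k\text{ even}}}\frac{\kappa_k^W\,t^{k/2-1}}{2(k-1)!\;n^{k/2}}\sum_{i,j}\mathbb E\,\partial_{ij}^kP+O(n^{2-K/2}). \tag{5}
$$

*Proof.* We use the cumulant expansion [2, 16]:
$$
\Big|\mathbb E[\omega\phi(\omega)]-\sum_{k=1}^K\frac{\kappa_k}{(k-1)!}\,\mathbb E\phi^{(k-1)}(\omega)\Big|\le C_K\sup_{\tau\in[0,1]}\|\phi^{(K)}(\tau\omega)\|_{L^2}.
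$$
The left side vanishes for polynomials of degree less than $K$, by the recursion between moments and cumulants. The bound follows by subtracting the Taylor polynomial at zero and applying Cauchy–Schwarz to the integral remainder.

Apply this to each $\omega_{ij}$ in
$$
\frac d{dt}\mathbb EP=\sum_W\sum_{i,j}\mathbb E\Big[\Big(\frac{W_{ij}}{2\sqrt t}-\frac{G_{ij}}{2\sqrt{1-t}}\Big)\partial_{ij}P\Big].
$$
The odd cumulants vanish. The term $k=2$ cancels against Gaussian integration by parts in $G_{ij}$. Each of the $O(n^2)$ remainders is $O(n^{-(K+1)/2+\delta})$ for every $\delta>0$. ∎

*Proof of Theorem 1.* Let $\lambda_1,\dots,\lambda_r$ be commuting formal variables with $\lambda_a^2=0$, and let $S=\sum_a\lambda_as_a$. Then $\kappa(s_1,\dots,s_r)$ is the coefficient of $\lambda_1\cdots\lambda_r$ in $\log\mathbb Ee^S$. The coefficients of $e^S$ are scalars, so Lemmas 1 and 4 apply to them.

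The derivative $\partial_{ij}^ke^S$ is a finite sum of terms $e^S\prod_{l=1}^m\partial_{ij}^{k_l}S$ with $m\ge1$. By Lemma 3, $\frac d{dt}\log\mathbb Ee^S$ is, up to $O(n^{3-K/2})$, a sum of terms
$$
n^{2-m-k/2}\,\lambda_{a_1}\cdots\lambda_{a_m}\,\frac{\mathbb E[(A+B/n)e^S]}{\mathbb Ee^S},
$$
with coefficients that are bounded functions of $t$ alone.

The coefficient of the remaining $r-m$ variables in $\mathbb E[Ae^S]/\mathbb Ee^S$ is the joint cumulant of $A$ and the remaining $s_a$. Its order is $r'=r-m+1\le r$. The powers of $n$ combine as
$$
n^{r-1}\,n^{2-m-k/2}=n^{1-k/2}\,n^{r'-1}.
$$
Since $k\ge4$ is even, $n^{1-k/2}$ is a positive integer power of $1/n$.

Integrate over $t$. A normalized cumulant $n^{r-1}\kappa$ then equals the sum of:

- its value for Gaussian matrices;
- finitely many integrals of normalized cumulants of order at most $r$, each multiplied by a positive integer power of $1/n$;
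- an error of arbitrarily high order.

Substitute this identity into itself $J$ times. The Gaussian terms are expandable by Appendix A.3. All normalized cumulants of order at most $r$ are $O(n^r)$ by Lemma 1, so the other terms are $O(n^{r-J})$. As $J$ is arbitrary, $n^{r-1}\kappa$ is expandable. Its leading coefficient is the Gaussian one.

Finally, a derivative in $u$ of a cumulant is a sum of cumulants of the same order, by Lemma 2. Thus $a=n^{r-1}\kappa$ and all its derivatives are expandable. Locally uniform convergence of all derivatives shows that $c_0$ is smooth and that $\partial^\alpha a\to\partial^\alpha c_0$. Repeating this argument with $n(a-c_0)$, and so on, proves the assertion on differentiation. ∎

### A.5 Fluctuations

*Proof of Theorem 2.* Give $\Psi$ parity $0$ if it is even and $1$ if it is odd. By Theorem 1, all expectations $\mathbb E\Psi(\xi)$ are bounded, uniformly over uniformly tame families.

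Call a *correction* an integral, over a finite measure space, of terms
$$
\varepsilon^j\,\beta(n)\,\mathbb E\Psi'(\xi'),\qquad j\ge1 .
$$
Here $\beta$ is uniformly expandable, $\xi'$ is the fluctuation vector of a program with bounded parameters, and $\Psi'$ is uniformly tame. We require the parity of $\Psi'$ to be that of $\Psi$ plus $j$, modulo $2$.

Let $Z$ be an independent centered Gaussian vector with covariance $\Sigma=\lim_n\operatorname{Cov}(\xi)$. We show that, for every $K$,
$$
\mathbb E\Psi(\xi)=\mathbb E\Psi(Z)+\text{finitely many corrections}+O(n^{-K}). \tag{6}
$$

**1. Reduction to Gaussian matrices.** By Theorem 1, $s^\infty$ and $\Sigma$ are constant along the interpolation $W(t)$.

Lemma 4 applies to $P=\Psi(\xi)$. Indeed, $\partial_{ij}^k\xi\prec1$ by Lemma 1. Integrating the case $k=1$ shows that $\xi\prec1$ also holds when one entry is multiplied by $\tau$.

By the chain rule and Lemma 3, the terms of (5) are bounded multiples of
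$$
\varepsilon^{k+m-4}\,\mathbb E\big[\partial_{a_1}\cdots\partial_{a_m}\Psi(\xi)\,(A+\varepsilon^2B)\big],\qquad k\ge4\text{ even},\quad m\ge1 .
$$
Write $A=A^\infty+\varepsilon\xi_A$, and likewise for $B$. Each derivative of $\Psi$, and each factor $\xi_A$ or $\xi_B$, reverses the parity and comes with one factor $\varepsilon$. After integration in $t$, all these terms are corrections.

**2. Gaussian matrices.** We interpolate as in [20], setting $Y=\sqrt t\,\xi+\sqrt{1-t}\,Z$. By (1),
$$
\mathbb E[\xi_a\,\partial_a\Psi(Y)]=\mathbb E\xi_a\;\mathbb E\partial_a\Psi(Y)+\sqrt t\sum_b\int_0^1\mathbb E\big[\partial_a\partial_b\Psi(Y)\,\Theta_\rho(s_b,s_a)\big]d\rho .
$$
Also by (1), $\Sigma_{ab}=\int_0^1\Theta_\rho(s_b,s_a)^\infty d\rho$. Let $\xi_{ab,\rho}$ be the fluctuation of $\Theta_\rho(s_b,s_a)$. Integrating by parts in $Z$, we get
$$
\frac d{dt}\mathbb E\Psi(Y)=\frac\varepsilon{2\sqrt t}\sum_a n(\mathbb Es_a-s_a^\infty)\,\mathbb E\partial_a\Psi(Y)+\frac\varepsilon2\sum_{a,b}\int_0^1\mathbb E\big[\partial_a\partial_b\Psi(Y)\,\xi_{ab,\rho}\big]d\rho .
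$$
The factor $n(\mathbb Es_a-s_a^\infty)$ is expandable. Averaging over $Z$ preserves parity and uniform tameness. Integration over $t$ therefore gives corrections, which proves (6).

**3. Iteration.** Substitute (6) into itself $J$ times. Up to $O(\varepsilon^J)$, we obtain integrals of terms $\varepsilon^j\beta(n)\,\mathbb E\Psi'(Z')$, where $Z'$ is a centered Gaussian vector whose law does not depend on $n$.

Such a term vanishes if $\Psi'$ is odd. Only powers $j$ with the parity of $\Psi$ remain, which is the theorem. ∎

### A.6 Feature learning

Call a change of the weights a *direction* if it changes $b^\ell$, $v$ and the columns of $U$ by vectors, and each $W^\ell$ by a finite sum of terms $xy^T/n$. The network whose weights are $\theta_0$ plus a direction is a program. By Lemma 2 and (3), the field
$$
X_a(\theta)=n\nabla_\theta F_\theta(x_a)
$$
evaluated at such weights is again a direction.

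*Proof of Theorem 3.* The update is $\theta_{t+1}=\theta_t-\eta_t\sum_a\partial_aC_t\cdot X_a(\theta_t)$. By induction on $t$, the difference $\theta_t-\theta_0$ is a direction. Hence all observables are scalars, and Theorems 1 and 2 apply. ∎

*Proof of Corollary 1.* The $\lambda_j$ are Lagrange interpolation weights. They are bounded for $m\ge n$, and they reproduce polynomials of degree less than $K$ in the inverse width. This proves the first formula for any expandable sequence.

By Theorem 1, $a(n,\cdot)\to c_0$ locally in $C^2$. For large $n$, all minimizers therefore lie in a small ball on which the functions $a(n,\cdot)$ are uniformly strongly convex. In particular, $u_n$ is unique.

The implicit function theorem gives a smooth critical point $u(h)$ of $\sum_{k\le J}c_kh^k$ for $h$ near zero. Since $\nabla a(n,u(1/n))=O(n^{-J-1})$, strong convexity gives $u_n=u(1/n)+O(n^{-J-1})$. Thus $u_n$ is expandable, and $\sum_j\lambda_ju_{jn}=u_m+O(n^{-K})$.

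The last claim follows because $\nabla a(m,u_m)=0$ and the Hessians are uniformly bounded. ∎

### A.7 Uniformity in time

*Proof of Theorem 4.* We reduce training to a finite-dimensional recursion whose coefficients are scalars at initialization. The reduction is a tree expansion [4, 9], close in spirit to the truncated hierarchy of [13]. Theorem 2 then supplies the law of the coefficients.

Write $F_a(\theta)=F_\theta(x_a)$. Use the inner product $(\theta,\theta')=\theta\cdot\theta'/n$ and its norm $\|\cdot\|$, so that $DF_a[\,\cdot\,]=(X_a,\cdot)$. Training is
$$
\theta_{t+1}=\theta_t+\sum_{a\le N}\rho_{t,a}X_a(\theta_t), \tag{7}
$$
with controls $\rho_t=-\eta R_t$, where $R_{t,a}=F_a(\theta_t)-\varepsilon y_a$.

**1. Trees.** A forest is a possibly empty list $\mathfrak f=(\tau_1,\dots,\tau_k)$ of trees. A tree is a pair $\tau=(a,\mathfrak f)$ with $a\le N$. Sizes are defined by $|\mathfrak f|=\sum_i|\tau_i|$ and $|\tau|=1+|\mathfrak f|$. For a smooth map $G$ of the weights, define recursively
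$$
G_{\mathfrak f}=\frac1{k!}D^kG(\theta_0)[D_{\tau_1},\dots,D_{\tau_k}],\qquad D_{(a,\mathfrak f)}=(X_a)_{\mathfrak f}.
$$
By Lemma 2, the $D_\tau$ are directions and the $s_{a,\mathfrak f}=(F_a)_{\mathfrak f}$ are scalars.

For the empty forest, $s_{a,\emptyset}=F_a(\theta_0)$ has mean zero. For the forest consisting of one vertex $b$, the scalar is the kernel entry $(X_a,X_b)$ at $\theta_0$.

Fix $J\ge4$. Let $s$ list the $s_{a,\mathfrak f}$ with $a\le M$ and $|\mathfrak f|<J$, and let $\xi=\sqrt n\,(s-s^\infty)$. Put
$$
\theta(c)=\theta_0+\sum_{|\tau|\le J}c_\tau D_\tau,\qquad c_{\mathfrak f}=\prod_ic_{\tau_i}.
$$

**2. A good event.** Let $\Lambda=n^{1/100}$. With probability $1-O(n^{-A})$ for every $A$, the following hold for all $|c|_\infty\le1$:

- $|\xi|\le\Lambda$;
- $F_a(\theta(c))$, $X_a(\theta(c))$ and their derivatives in $c$ up to order $J$ have norm at most $\Lambda$;
- if $\|\theta-\theta(c)\|\le1/n$, then $F_a$ and $X_a$ change by at most $\Lambda\|\theta-\theta(c)\|$ between these two points.

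The first follows from Theorem 1. The second follows from Lemma 1, with the supremum over $c$.

For the third, compare the two forward and backward passes instruction by instruction. For any fixed small $\delta>0$, we may assume that all sup norms and operator norms at $\theta(c)$ are at most $n^\delta$. The matrices differ in operator norm by at most $\|\theta-\theta(c)\|$.

Inductively, corresponding vectors differ by at most $n^{C\delta}\|\theta-\theta(c)\|$ in the norm $n^{-1/2}|\cdot|_2$. They therefore differ by at most $1$ in sup norm. So the next coordinatewise function is Lipschitz with constant $n^{C\delta}$ on the relevant range, and the induction continues. Choosing $\delta$ small proves the claim.

We work on this event in Steps 3–6.

**3. Arbitrary small controls.** Consider (7) with any controls such that $V=\sum_t|\rho_t|_1\le n^{-1/4}$. Define $c(0)=0$ and
$$
c_{(a,\mathfrak f)}(t+1)=c_{(a,\mathfrak f)}(t)+\rho_{t,a}\,c_{\mathfrak f}(t). \tag{8}
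$$
Each $c_{\mathfrak f}(t)$ is a sum of products of $|\mathfrak f|$ controls, indexed by certain assignments of times to the vertices. Hence $|c_{\mathfrak f}(t)|\le V^{|\mathfrak f|}$. For $|\mathfrak f|\ge2$, it is also $CV$-Lipschitz in the $\ell^1$ norm, on controls of total size at most $V$.

Taylor's formula gives
$$
G(\theta(c(t)))=\sum_{|\mathfrak f|<J}c_{\mathfrak f}(t)\,G_{\mathfrak f}+O(\Lambda V^J),\qquad G\in\{F_a,X_a\}.
$$
By (8), $\theta(c(t))$ therefore satisfies (7) up to an error $O(|\rho_t|_1\Lambda V^J)$ at step $t$.

Let $d_t=\|\theta_t-\theta(c(t))\|$. As long as $d_t\le1/n$,
$$
d_{t+1}\le d_t+|\rho_t|_1\Lambda\,(d_t+CV^J).
$$
Grönwall's inequality gives $d_t\le C\Lambda V^{J+1}\le1/n$ for all $t$. Consequently
$$
F_a(\theta_t)=\sum_{|\mathfrak f|<J}s_{a,\mathfrak f}\,c_{\mathfrak f}(t)+O(\Lambda V^J),\qquad \|X_a(\theta_t)-X_a(\theta_0)\|\le C\Lambda V. \tag{9}
$$

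**4. Convergence.** Return to $\rho_t=-\eta R_t$, and suppose that the controls up to time $t$ have total size at most $n^{-1/4}$. Each point between $\theta_t$ and $\theta_{t+1}$ is reached by scaling down the last control, so (9) applies to it. Integrating $DF_a$ along this segment gives
$$
R_{t+1}=\big(I-\eta\Theta^\infty+o(1)\big)R_t ,
$$
uniformly in $t$.

We have $\|I-\eta\Theta^\infty\|_{op}<1$ and $|R_0|\le C\Lambda\varepsilon$. By induction, $|R_t|\le C\Lambda\varepsilon q^t$ for a fixed $q<1$, and the condition on the controls never fails. Training therefore converges. From now on, $V$ denotes the bound $C\Lambda\varepsilon$ on the total size of the controls.

**5. A finite-dimensional model.** Define $c^*$ by (8), with controls $-\eta R_t^*$, where
$$
F^*_{t,a}=\sum_{|\mathfrak f|<J}s_{a,\mathfrak f}\,c^*_{\mathfrak f}(t),\qquad R^*_{t,a}=F^*_{t,a}-\varepsilon y_a .
$$
Then $F_t^*=H_t(s-s^\infty,\varepsilon y)$ for a polynomial map $H_t$ that does not depend on $n$. Since $s^\infty_{a,\emptyset}=0$, we have $H_t(0)=0$.

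Let the arguments of $H_t$ range over a complex polydisc of small radius $\delta$. While the total size $V^*$ of the controls is at most $1$, the Lipschitz bound of Step 3 gives
$$
R^*_{t+1}=(I-\eta\Theta^\infty)R^*_t+O\big((\delta+V^*)|R_t^*|\big).
$$
For small fixed $\delta$, induction gives $|R_t^*|\le Cq^t|R_0^*|$ and $|H_{t+1}-H_t|\le Cq^t$. Thus the $H_t$ are uniformly bounded on this polydisc and converge uniformly to a holomorphic map $H_\infty$.

By Cauchy's estimates, their homogeneous Taylor polynomials $H_{t,j}$ have coefficients bounded uniformly in $t\in\mathbb N\cup\{\infty\}$. The Taylor remainders are uniform as well.

**6. Comparison.** Let $T=\lceil\log^2n\rceil$ and $\Delta=\max_{t\le T}|R_t-R_t^*|$. Let $\gamma_t\in\mathbb R^N$ list the differences $c_\tau(t)-c^*_\tau(t)$ over one-vertex trees. By (9) and the Lipschitz bound, for $t\le T$,
$$
R_t-R_t^*=\Theta^\infty\gamma_t+e_t,\qquad |e_t|\le C\Lambda V^J+CVT\Delta .
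$$
By (8), $\gamma_{t+1}=(I-\eta\Theta^\infty)\gamma_t-\eta e_t$. Hence $\max_{t\le T}|\gamma_t|\le C\max_{t\le T}|e_t|$. As $VT\to0$, we obtain $\Delta\le C\Lambda V^J$.

It follows that $F_a(\theta_t)-F^*_{t,a}=O(\Lambda V^J)$ for all $a\le M$ and $t\le T$. After time $T$, both quantities move by $O(\Lambda^2q^T)$, which is smaller than any power of $n$. Therefore, uniformly for $t\in\mathbb N\cup\{\infty\}$,
$$
f_t=P_t(\varepsilon,\xi,y)+O(\Lambda^{J+1}\varepsilon^{J-1}),\qquad P_t(\varepsilon,\xi,y)=\sum_{j=1}^{J-1}\varepsilon^{j-1}H_{t,j}(\xi,y). \tag{10}
$$

**7. Expansion.** Since $\psi$ is bounded and Lipschitz, $\mathbb E\psi(f_t)$ and $\mathbb E\psi(P_t)$ agree up to an arbitrarily high power of $1/n$ when $J$ is large.

Expand $\psi(P_t)$ in its explicit argument $\varepsilon$. The coefficients are functions of $\xi$ that are uniformly tame in $t$. The remainder is at most $C\varepsilon^{J-1}(1+|\xi|)^C$.

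Split each coefficient into its even and odd parts and apply Theorem 2. This gives an expansion of $\mathbb E\psi(f_t)$ in powers of $\varepsilon$, uniform in $t$. By uniqueness of asymptotic expansions, its coefficients do not depend on $J$.

**8. Only even powers occur.** By Theorem 2, replacing $\varepsilon$ by $-\varepsilon$ in the expansion of $\mathbb E\Psi(\xi)$ gives the expansion of $\mathbb E\Psi(-\xi)$. By homogeneity,
$$
P_t(-\varepsilon,-\xi,y)=-P_t(\varepsilon,\xi,-y).
$$
So replacing $\varepsilon$ by $-\varepsilon$ in the expansion of $\mathbb E\psi(f_t)$ gives the expansion of $\mathbb E\psi(-\tilde f_t)$, where $\tilde f_t$ is trained on the labels $-y$.

Reversing the signs of both $v$ and $y$ reverses the output at every time, and it preserves the law of the initialization. Hence $-\tilde f_t$ and $f_t$ have the same law. The expansion is therefore even in $\varepsilon$, and so is an expansion in $1/n$. ∎
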